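\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}
\title{Exact Last Iterate Convergence in Overparameterized\\ Convex-Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the unmodified Implicit Update, extragradient and optimistic dynamics converge in the last iterate to an exact Nash equilibrium when two smooth networks of large finite width play a game that is convex-concave and real analytic in their outputs and has a saddle point. No strong convexity, invertibility or regularization is needed. The gradient decays like $t^{-1-\delta}$, with $\delta>0$ depending on the game. The proof rests on a finite length theorem for subanalytic monotone operators, which plays the role for games that \L ojasiewicz's theorem plays for minimization. For quadratic payoffs we also cover ReLU networks and Consensus Optimization. An example shows that analyticity cannot be replaced by $C^\infty$ smoothness.
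\end{abstract}

\section{Introduction}

The Neural Tangent Kernel (NTK) \cite{jacot} describes a wide network as a nearly linear function of its weights, as long as the weights travel a bounded distance. Liao et al.\ \cite{liao} used this to prove average iterate convergence when two networks are trained against each other. E.~Du \cite{du} asked about the last iterate. Building on Liang and Stokes \cite{liang}, he showed that Implicit Update (IU) and Predictive Methods (PM) reach a neighborhood of the equilibrium if the linearized game is bilinear and invertible. He left open Optimistic Mirror Descent (OMD), Consensus Optimization (CO) and Simultaneous Gradient Ascent (SGA).

The exact convergence results that I know of for such games need extra curvature or a different algorithm. Balaji et al.\ \cite{balaji} treat a regularized linear discriminator. Flokas et al.\ \cite{flokas} use strict convexity, Patel and Vlatakis-Gkaragkounis \cite{patel} use strong convexity, and Sakos et al.\ \cite{sakos} precondition the gradient by the Jacobian of the model. There is a basic obstacle in the merely convex-concave case. Even for linear models, the worst-case size of the last gradient of extragradient and OMD is of order $t^{-1/2}$ \cite{golowich,glg,gtg,cai}, and acceleration only improves this to $t^{-1}$ \cite{yoon}. Neither rate is summable, so neither keeps the weights in the region where the NTK is valid.

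In this paper, I remove this obstacle for every payoff that is real analytic, or semialgebraic with a locally Lipschitz gradient. Theorem \ref{thm:main} shows that IU, PM with equal step sizes (extragradient), and OMD converge to an exact global Nash equilibrium at finite width, with gradients of size $O(t^{-1-\delta})$. The constants depend on the game, so this is consistent with the worst-case lower bounds. To my knowledge the rate is new in this generality even without networks. Theorem \ref{thm:quad} answers the remaining questions of \cite{du}, and Theorem \ref{thm:counter} shows that the main theorem is false for $C^\infty$ payoffs.

The main tool is a finite length theorem (Theorem \ref{thm:length}). For minimization, such theorems go back to \L ojasiewicz and Kurdyka \cite{loj,kurdyka}, and they use the objective as a Lyapunov function. A game has no such objective. H\"older error bounds still give a polynomial rate for the distance to the limit \cite{blt}, but its exponent can be too small to bound the length. We will use a new inequality which limits how much a monotone field can rotate.

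\section{Brief Overview of Du's Approach}

Let $w=(\theta,\omega)$ be the weights of the two players. Let $X(w)=(X_1(\theta),X_2(\omega))\in\R^n$ list the outputs of their networks on the training inputs, and let $J(w)$ be the Jacobian of $X$. The game is
$$\min_\theta\max_\omega\ U(\theta,\omega)=\phi(X_1(\theta),X_2(\omega)),$$
where the payoff $\phi$ is convex in its first argument and concave in its second. The empirical objective of \cite{liao} has this form. In general $U$ is neither convex nor concave. Put
$$F=(\nabla_1\phi,-\nabla_2\phi),\qquad G(w)=(\nabla_\theta U,-\nabla_\omega U)=J(w)^TF(X(w)).$$
The field $F$ is monotone, meaning that $\ip{F(x)-F(x')}{x-x'}\ge0$, and its zeros are the saddle points of $\phi$. If $F(X(w))=0$, then $w$ is a global Nash equilibrium of $U$. The five dynamics are
\begin{align*}
\text{IU:}\quad& w_{t+1}=w_t-\eta G(w_{t+1}),\\
\text{PM:}\quad& w_{t+1}=w_t-\eta G(w_t-\gamma G(w_t)),\\
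\text{OMD:}\quad& w_{t+1}=w_t-2\eta G(w_t)+\eta G(w_{t-1}),\qquad w_{-1}=w_0,\\
\text{CO:}\quad& w_{t+1}=w_t-\eta\left(G+\tfrac\gamma2\nabla\norm{G}^2\right)(w_t),\\
\text{SGA:}\quad& w_{t+1}=w_t-\eta G(w_t).
\end{align*}

Du writes $U$ as $\theta^TC\omega$ plus a remainder whose gradient is at most $\epsilon$, where $\epsilon\to0$ as the width grows. When $C$ is invertible, each step contracts the distance to the optimum and then adds $O(\epsilon)$. This gives a neighborhood of size $O(\epsilon)$.

We keep the idea of separating the linear part from the error, but we measure the error differently. If $J$ is $\epsilon$-Lipschitz, the total variation of the kernel $JJ^T$ during training is $O(\epsilon)$ times the length of the path. So we need a bound on the length that remains valid when the kernel varies by a bounded total amount. Closing the loop in this way is familiar from minimization \cite{oymak}. The work lies in the length bound, since we no longer have a contraction.

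\section{Last Iterate Results}

Call a convex-concave payoff $\phi$ \emph{tame} if it has a saddle point and $F$ is locally Lipschitz with a subanalytic graph. The condition on $F$ holds for every real analytic $\phi$, and for every semialgebraic $\phi$ with a locally Lipschitz gradient. This includes payoffs built from squared, logistic and Huber losses. The saddle point does not have to be unique.

A set or function is \emph{definable} if it is given by a first-order formula over the reals that uses polynomials and compact subanalytic sets. We need three standard facts \cite{vdd}.
\begin{enumerate}
\item[(T1)] A definable family of nonempty sets has a definable selection.
\item[(T2)] A definable function of $s>0$ equals a convergent Puiseux series for small $s$.
\item[(T3)] If $f,g$ are continuous and definable on a compact set, and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^\nu$ for some $C$ and some $\nu\in(0,1/2]$.
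\end{enumerate}

A set $\M\subset\R^n\times\R^n$ is \emph{monotone} if $\ip{v-v'}{x-x'}\ge0$ for all $(x,v),(x',v')\in\M$. Our key lemma says that a slow rotation on a small triangle forces these inequalities to be strict by a definite amount. It is in the spirit of Korn's inequality, in which the symmetric part of a derivative controls the variation of the skew part.

\begin{lemma}\label{lem:key}
Let $\M$ be compact, subanalytic and monotone. There are $C$ and $\sigma\in(0,1]$ with the following property. Let $0<r\le s\le1$ and $0<p\le sr$. Let $(x_i,v_i)\in\M$, $i=0,1,2$, satisfy $\norm{x_i-x_j}\le r$ and $\norm{v_i}\le p$. Then
$$|\ip{v_1-v_0}{x_2-x_0}|\le Cs^\sigma\left(rp+\frac er\right),\qquad\text{where } e=\sum_{i<j}\ip{v_i-v_j}{x_i-x_j}.$$
\end{lemma}

\begin{proof}
Read indices modulo $3$, and define the circulation
$$\Gamma=\sum_i\ip{v_i}{x_{i+1}-x_i}=\ip{v_1-v_0}{x_2-x_0}-\sum_{i=1,2}\ip{v_i-v_0}{x_i-x_0}.$$
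The last sum lies between $0$ and $e\le se/r$, so it is enough to bound $\Gamma$. Let $\psi(s)$ be the supremum of $|\Gamma|/(rp+e/r)$ over all $r$, $p$ and triples allowed for $s$. This function is definable and nondecreasing, and it is at most $3$ because $|\Gamma|\le3rp$. By (T2), we only need to show that $\psi(s)\to0$ as $s\to0$.

Suppose instead that $\psi(s)>\kappa>0$ for all $s$. By (T1), we can choose $r,p,x_i,v_i$ as definable functions of $s$ with $|\Gamma|\ge\kappa(rp+e/r)$. In particular,
$$|\Gamma|\ge\kappa rp,\qquad e\le3r^2p/\kappa.$$
By (T2), $r\asymp s^a$ and $p\asymp s^b$, and $p\le sr$ gives $b-a\ge1$.

We now compare the triple at $s$ with the triple at $(1+\lambda)s$. Write $\Delta f=f((1+\lambda)s)-f(s)$. If $f$ is definable and $f=O(s^c)$, differentiating its series gives $sf'(s)=cf(s)+o(s^c)$. Hence $\Delta f=\lambda(cf(s)+o(s^c))$ as $s,\lambda\to0$. Taking $c=b$, $c=a$ and $c=0$, we get
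$$\Delta v_i=\lambda(bv_i+o(p)),\qquad\Delta(x_i-x_0)=\lambda(a(x_i-x_0)+o(r)),\qquad\Delta x_i=o(|\lambda|).$$
Apply monotonicity to point $i$ of the old triple and point $i+1$ of the new one, and sum over $i$:
\begin{align*}
0&\le\sum_i\ip{v_{i+1}+\Delta v_{i+1}-v_i}{x_{i+1}+\Delta x_{i+1}-x_i}\\
&=e+\sum_i\ip{v_{i+1}-v_i}{\Delta x_{i+1}}+\sum_i\ip{\Delta v_{i+1}}{x_{i+1}-x_i}+o(\lambda^2p).
\end{align*}
Since $\sum_i(v_{i+1}-v_i)=0$, we may replace $\Delta x_{i+1}$ by $\Delta(x_{i+1}-x_0)$ in the first sum of the last line. That sum is therefore $-\lambda a\Gamma+o(|\lambda|rp)$. The second sum is $\lambda b(\Gamma+e)+o(|\lambda|rp)$. So
$$0\le(1+\lambda b)e+\lambda(b-a)\Gamma+o(|\lambda|rp+\lambda^2p).$$
Take $\lambda=-4\kappa^{-2}r\operatorname{sign}\Gamma$, which tends to $0$. The right side is then at most $(3/\kappa-4/\kappa+o(1))r^2p$, which is negative for small $s$. This is a contradiction.
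\end{proof}

\subsection{Finite Length}

We isolate what we need from an algorithm. Let $B\ge1$. Call a sequence $(x_t,v_t)_{t=0}^N$ in $\M$ \emph{$B$-regular} if there are symmetric matrices $K_t$ with
$$B^{-1}I\preceq K_t\preceq BI,\qquad\sum_{t<N}\norm{K_{t+1}-K_t}\le B,$$
such that the errors $\xi_t=x_{t+1}-x_t+K_tv_t$ satisfy, for every $T\le N$,
\begin{equation}\label{eq:reg}
\max_{T\le t\le N}\norm{v_t}^2+\sum_{t=T}^{N-1}\left(\norm{\xi_t}^2+\norm{v_{t+1}-v_t}^2\right)\le B\norm{v_T}^2.
\end{equation}

\begin{theorem}\label{thm:length}
Let $\M$ be compact, subanalytic and monotone, with $Z=\{x:(x,0)\in\M\}$ nonempty. There is $\delta=\delta(\M)>0$ such that every $B$-regular sequence in $\M$ satisfies
$$\norm{v_t}\le C(\M,B)\,(1+t)^{-1-\delta}\qquad(0\le t\le N).$$
\end{theorem}

The idea is that if $v_t$ decays too slowly, then Lemma \ref{lem:key} prevents the path from turning. It then runs nearly straight for a distance much larger than its distance to $Z$, which monotonicity forbids.

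\begin{proof}
Below, $c,C>0$ depend only on $\M$ and $B$. By (T3), $\operatorname{dist}(x,Z)\le C\norm v^\nu$ on $\M$. Take $\sigma$ from Lemma \ref{lem:key} and set $\delta=\nu\sigma/30$. We claim that there is $T_0=T_0(\M,B)$ such that, whenever $T\ge T_0$ and $4T\le N$,
\begin{equation}\label{eq:claim}
\norm{v_{4T}}\le\norm{v_T}/16\qquad\text{or}\qquad\norm{v_T}\le T^{-1-\delta}.
\end{equation}
Given this, \eqref{eq:reg} shows that $A_T=T^{1+\delta}\norm{v_T}$ satisfies $A_{4T}\le\max(A_T,16\sqrt B)$. This proves the theorem at the times $4^jT_0$. Compactness of $\M$ and \eqref{eq:reg} cover all other times.

So suppose that \eqref{eq:claim} fails for a large $T$, and put $p=\norm{v_T}>T^{-1-\delta}$. By \eqref{eq:reg}, between times $T$ and $4T$ we have
$$cp\le\norm{v_t}\le Cp,\qquad\norm{\xi_t}\le Cp,\qquad\norm{x_{t+1}-x_t}\le Cp.$$

\emph{Step 1: two energy estimates.} This step is a variable metric Fej\'er argument, as in \cite{cv}. Suppose that $u_{t+1}=u_t-K_tz_t+\zeta_t$ and $\ip{z_t}{u_t}\ge0$. With $k_t=\norm{K_{t+1}-K_t}$ and $V_t=\ip{u_t}{K_t^{-1}u_t}$, expanding the square gives
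$$\frac{V_{t+1}}{1+Ck_t}\le\ip{u_{t+1}}{K_t^{-1}u_{t+1}}\le V_t-2\ip{z_t}{u_t}+C\left(\norm{z_t}^2+\norm{\zeta_t}^2+\norm{\zeta_t}\norm{u_t}\right).$$
The product of all the factors $1+Ck_t$ is bounded. Summing over $t_0\le t<t_1$ therefore gives
\begin{equation}\label{eq:energy}
\norm{u_{t_1}}^2+\sum_t\ip{z_t}{u_t}\le C\norm{u_{t_0}}^2+C\sum_t\left(\norm{z_t}^2+\norm{\zeta_t}^2+\norm{\zeta_t}\norm{u_t}\right).
\end{equation}

First take $u_t=x_t-x^*$, $z_t=v_t$ and $\zeta_t=\xi_t$, where $x^*\in Z$ is nearest to $x_{t_0}$. If $M$ is the largest value of $\norm{u_t}$ on $[t_0,t_0+\ell]$, then \eqref{eq:reg} and \eqref{eq:energy} give $M^2\le C(p^{2\nu}+\ell p^2+Mp\sqrt\ell)$. Hence
\begin{equation}\label{eq:confine}
\norm{x_{t+\ell}-x_t}\le C(p^\nu+p\sqrt\ell)\qquad(T\le t<t+\ell\le4T).
\end{equation}

Next, for $1\le\ell\le T$, take
$$u_t=x_{t+\ell}-x_t,\qquad z_t=v_{t+\ell}-v_t,\qquad\zeta_t=\xi_{t+\ell}-\xi_t-(K_{t+\ell}-K_t)v_{t+\ell}.$$
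On $T\le t<3T$ we have $\norm{u_t}\le C\ell p$ and $\norm{\zeta_t}\le Cp$. We also have $\sum\norm{z_t}^2\le C\ell^2p^2$ and $\sum\norm{\zeta_t}\le Cp(\sqrt T+\ell)$. So
\begin{equation}\label{eq:lag}
\sum_{t=T}^{3T-1}\ip{v_{t+\ell}-v_t}{x_{t+\ell}-x_t}\le C\ell p^2(\ell+\sqrt T).
\end{equation}

\emph{Step 2: short pieces of the path are nearly straight.} For a sequence $y$, write $\av y^2=T^{-1}\sum_{t=T}^{2T-1}\norm{y_t}^2$. For $2\ell\le T$, define
$$m^\ell_t=\frac{x_{t+\ell}-x_t}{\ell},\qquad D^\ell_t=x_{t+2\ell}-2x_{t+\ell}+x_t=2\ell\,(m_t^{2\ell}-m_t^\ell).$$
Since $\av\xi\le Cp/\sqrt T$, we have $\av{m^1}\ge cp$. Freezing the matrix at time $t$, we can write
$$D^\ell_t=-K_tY_t+E_t,\qquad Y_t=\sum_{j=0}^{\ell-1}(v_{t+j+\ell}-v_{t+j}),\qquad\norm{E_t}\le\sum_{j=0}^{2\ell-1}\norm{\xi_{t+j}}+C\ell p\sum_{j=0}^{2\ell-1}k_{t+j}.$$
The last sum is at most $B$ for each $t$, and its total over $t$ is at most $2\ell B$. Together with \eqref{eq:reg}, this gives
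\begin{equation}\label{eq:EY}
\av E\le C\ell p\sqrt{\ell/T},\qquad\av Y\le C\ell^2p/\sqrt T.
\end{equation}
In particular, for $\ell\le T^{1/2-\delta}$,
\begin{equation}\label{eq:straight}
\av{m^{2\ell}-m^\ell}\le CpT^{-\delta/2}.
\end{equation}
Let $\ell_0$ be the largest power of two in this range. Summing \eqref{eq:straight} over $O(\log T)$ powers of two gives $\av{m^{\ell_0}}\ge cp$. By \eqref{eq:confine}, we then have $cp\le C(p^\nu/\ell_0+p/\sqrt{\ell_0})$. As $p$ is bounded and $T$ is large, it follows that
$$p\le C/\ell_0\le T^{-1/4}.$$

\emph{Step 3: long pieces are nearly straight too.} Let $\ell_1$ be the smallest power of two with $\ell_1\ge p^{\nu/2-1}$. Our two bounds on $p$ give
$$\ell_1\le2T^{(1+\delta)(1-\nu/2)}\le2T^{1-\nu/4},\qquad\ell_1p\le2T^{-\nu/8}.$$
We will extend \eqref{eq:straight} to $T^{1/2-\delta}<\ell\le\ell_1$. The number $\ip{Y_t}{D_t^\ell}$ is a combination, with coefficients $1,-2,1$, of the $3\ell$ numbers
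$$\ip{v_{t+j+\ell}-v_{t+j}}{x_{t+i\ell}-x_{t+j}},\qquad0\le j<\ell,\quad i=0,1,2.$$
Apply Lemma \ref{lem:key} to each of them, with $s=T^{-\nu/10}$, $r=C_1\ell p$, and $C_1p$ in place of $p$, for a large constant $C_1$. Its hypotheses hold for large $T$, since $r\le2C_1T^{-\nu/8}\le s$ and $1/\ell\le s$. Note that $s^\sigma=T^{-3\delta}$.

For fixed $i$ and $j$, the three times involved differ by fixed lags of at most $2\ell\le T$. So by \eqref{eq:lag}, the average of $e$ over $T\le t<2T$ is at most $C\ell p^2(\ell+\sqrt T)/T\le C\ell^2p^2T^{\delta-1}$. Using $1/p<T^{1+\delta}$, we get
$$\frac1T\sum_{t=T}^{2T-1}|\ip{Y_t}{D^\ell_t}|\le C\ell\,T^{-3\delta}\left(\ell p^2+\ell pT^{\delta-1}\right)\le C\ell^2p^2T^{-\delta}.$$
Pairing $D_t^\ell=-K_tY_t+E_t$ with $K_t^{-1}D_t^\ell$ gives $\norm{D_t^\ell}^2\le C|\ip{Y_t}{D_t^\ell}|+C\norm{E_t}^2$. By \eqref{eq:EY} and $\ell/T\le2T^{-\delta}$, we conclude that $\av{D^\ell}\le C\ell pT^{-\delta/2}$. This is \eqref{eq:straight}.

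Finally, sum \eqref{eq:straight} over the powers of two below $\ell_1$ and compare with \eqref{eq:confine}:
$$cp-CpT^{-\delta/2}\log T\le\av{m^{\ell_1}}\le Cp\left(p^{\nu/2}+\ell_1^{-1/2}\right).$$
Since $p\le T^{-1/4}$ and $\ell_1\ge p^{-1/2}$, this is impossible for large $T$. So \eqref{eq:claim} holds.
\end{proof}

Before returning to networks, we record a consequence of independent interest. It covers the proximal point and Douglas--Rachford iterations for semialgebraic maximal monotone operators, whenever a solution exists.

\begin{corollary}
Let $\mathcal T:\R^n\to\R^n$ have a subanalytic graph and a fixed point. Suppose that $\mathcal T$ is averaged, that is, for some $c>0$ and all $x,y$,
$$\norm{\mathcal Tx-\mathcal Ty}^2+c\norm{(x-\mathcal Tx)-(y-\mathcal Ty)}^2\le\norm{x-y}^2.$$
Then every orbit $x_{t+1}=\mathcal Tx_t$ satisfies $\norm{x_{t+1}-x_t}=O(t^{-1-\delta})$ for some $\delta>0$, and so has finite length.
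\end{corollary}

\begin{proof}
The orbit stays in a closed ball around a fixed point. Let $\M$ be the graph of the monotone map $I-\mathcal T$ over that ball. Take $v_t=x_t-x_{t+1}$ and $K_t=I$, so that $\xi_t=0$. The hypothesis gives $\norm{v_{t+1}}^2+c\norm{v_{t+1}-v_t}^2\le\norm{v_t}^2$, which implies \eqref{eq:reg}.
\end{proof}

\subsection{Convergence of IU, PM and OMD}

Fix $0<\alpha\le\beta$ and $R>0$. We say that the networks are \emph{$(\rho,\epsilon)$-wide} if $\norm{X(w_0)}\le R$ and, for all $w,w'$ within distance $\rho$ of $w_0$,
$$\alpha^2I\preceq J(w)J(w)^T\preceq\beta^2I,\qquad\norm{J(w)-J(w')}\le\epsilon\norm{w-w'}.$$

\begin{theorem}\label{thm:main}
Let $\phi$ be tame, and fix $\alpha,\beta,R$. There are $\eta_0,\delta>0$, and for each $0<\eta\le\eta_0$ there are $\rho,\epsilon,C>0$, such that the following holds. If the networks are $(\rho,\epsilon)$-wide, then each of IU, PM with $\gamma=\eta$, and OMD converges to a global Nash equilibrium $w_\infty$ of $U$. The output $X(w_\infty)$ is a saddle point of $\phi$, and for all $t\ge1$,
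$$\norm{F(X(w_t))}\le Ct^{-1-\delta},\qquad\norm{w_t-w_\infty}\le Ct^{-\delta}.$$
None of the constants depends on the number of weights.
\end{theorem}

For IU we take the solution of the implicit equation within distance $2\eta\norm{G(w_t)}$ of $w_t$. The proof shows that it exists and is unique. By convexity and concavity, $\phi(x_1,x_2')-\phi(x_1',x_2)\le\ip{F(x)}{x-x'}$. So the duality gap of the last iterate on any bounded set of outputs is also $O(t^{-1-\delta})$.

\begin{proof}
We write all three dynamics as
\begin{equation}\label{eq:unified}
y_{t+1}=y_t-\eta g_t,\qquad g_t=G(y_t-\eta q_t),\qquad y_0=w_0,\quad g_{-1}=G(w_0).
\end{equation}
For IU we take $q_t=g_t$, and for PM we take $q_t=G(y_t)$. In both cases $w_t=y_t$. For OMD we take $q_t=g_{t-1}$, and then $w_{t+1}=y_t-\eta q_t$. Define
$$x_t=X(y_t),\quad v_t=F(x_t),\quad J_t=J(y_t),\quad Q_t=J_tJ_t^T,\quad h_t=G(y_t)=J_t^Tv_t,$$
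and let $a_t=\norm{h_t-g_{t-1}}$ and $b_t=\norm{h_t-g_t}$. Note that $a_0=0$, and that $\alpha\norm{v_t}\le\norm{h_t}\le\beta\norm{v_t}$ while $\norm{y_t-w_0}\le\rho$.

\emph{Constants.} Fix a saddle point $x^*$, and set
$$\bar h=1+\beta\max_{\norm x\le R}\norm{F(x)},\qquad R_1=\beta\left(\alpha^{-2}(R+\norm{x^*})^2+6\bar h^2+1\right)^{1/2}.$$
Let $\Omega$ be the closed ball of radius $R_1+1$ around $x^*$, let $\M$ be the graph of $F$ over $\Omega$, and let $\delta=\delta(\M)$. Put
$$\Lambda=1+\beta^2\operatorname{Lip}(F|_\Omega)+\max_\Omega\norm F,\qquad\eta_0=\min\left(\frac1{6\Lambda},\frac1{4\beta\bar h}\right).$$
We will choose a number $S\ge\bar h$ at the end, then set $\rho=2S$ and make $\epsilon S\le1$ sufficiently small. Until then, $C$ and the $O(\cdot)$ constants depend only on $\phi,\alpha,\beta,R,\eta$, and not on $S$.

We prove by induction on $N$ that $y_0,\dots,y_N$ are defined and that
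\begin{equation}\label{eq:ind}
\norm{x_t-x^*}\le R_1,\quad a_t\le\norm{h_t}\le2\bar h,\quad\norm{y_t-w_0}\le2\sum_{j<t}\norm{h_j}\quad(t\le N),\qquad\sum_{t\le N}\norm{h_t}\le S.
\end{equation}
This holds for $N=0$. Assume it for $N$, and let $t\le N$.

\emph{One step.} The ball of radius $2\eta\norm{h_t}$ around $y_t$ lies within distance $\rho$ of $w_0$, and $X$ maps it into $\Omega$. So $G$ is $\Lambda$-Lipschitz on it. The map $g\mapsto G(y_t-\eta g)$ is then a contraction of $\{\norm g\le2\norm{h_t}\}$ into itself, which defines the IU step. In all three cases we have $\norm{q_t}\le2\norm{h_t}$ and $\norm{g_t-q_t}\le a_t+b_t$. Hence
$$b_t\le\tfrac13\norm{h_t},\qquad\norm{g_t}\le\tfrac43\norm{h_t},\qquad a_{t+1}\le\tfrac16(a_t+b_t)\le\tfrac29\norm{h_t}.$$
It follows that $a_{t+1}\le\frac49\norm{h_t}\le\norm{h_{t+1}}\le2\norm{h_t}$. The bound on $\norm{y_{t+1}-w_0}$ also follows.

\emph{The gradient almost decreases.} We use $P_t=\norm{h_t}^2+a_t^2$, a potential of the kind used in \cite{glg,gtg,cai}. Both $J_t(y_{t+1}-y_t)$ and $J_{t+1}(y_{t+1}-y_t)$ equal $x_{t+1}-x_t+O(\epsilon\norm{h_t}^2)$. By monotonicity of $F$,
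$$-\eta\ip{h_{t+1}-h_t}{g_t}=\ip{v_{t+1}-v_t}{x_{t+1}-x_t}+O(\epsilon\norm{h_t}^3)\ge-C\epsilon\norm{h_t}^3.$$
We also have the identity
$$\norm{h_{t+1}}^2-\norm{h_t}^2=2\ip{h_{t+1}-h_t}{g_t}+a_{t+1}^2-b_t^2$$
and the bound $2a_{t+1}^2\le\frac19(a_t^2+b_t^2)$. Together these give
$$P_{t+1}\le(1+C\epsilon\norm{h_t})P_t-\tfrac89(a_t^2+b_t^2).$$
If $C\epsilon S\le1/2$, then for every $T\le N+1$ we obtain
\begin{equation}\label{eq:pot}
\max_{T\le t\le N+1}P_t\le2P_T,\qquad\sum_{t=T}^N(a_t^2+b_t^2)\le3P_T,\qquad P_T\le2\norm{h_T}^2.
\end{equation}
Since $P_0\le\bar h^2$, this shows that $\norm{h_{N+1}}\le2\bar h$.

\emph{The outputs stay bounded.} Let $\tilde x=X(y_t-\eta q_t)$ and $\tilde v=F(\tilde x)$. Up to errors of size $O(\epsilon\norm{h_t})$, we have
$$J_t^T\tilde v\approx g_t,\qquad x_{t+1}\approx x_t-\eta Q_t\tilde v,\qquad\tilde x\approx x_t-\eta J_tq_t,\qquad Q_{t+1}\approx Q_t.$$
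Let $V_t=\ip{x_t-x^*}{Q_t^{-1}(x_t-x^*)}$. Using $\ip{\tilde v}{\tilde x-x^*}\ge0$, we get
\begin{align*}
V_{t+1}&\le V_t-2\eta\ip{\tilde v}{x_t-x^*}+\eta^2\norm{g_t}^2+C\epsilon\norm{h_t}\\
&\le V_t-2\eta^2\ip{g_t}{q_t}+\eta^2\norm{g_t}^2+C\epsilon\norm{h_t}\\
&\le V_t+\norm{g_t-q_t}^2+C\epsilon\norm{h_t}.
\end{align*}
By \eqref{eq:pot}, $V_{N+1}\le V_0+6\bar h^2+1$ once $C\epsilon S\le1$. Therefore $\norm{x_{N+1}-x^*}\le R_1$.

\emph{The length stays bounded.} Take $K_t=\eta Q_t$. Then $\xi_t=x_{t+1}-x_t+\eta J_th_t$, and
\begin{gather*}
\norm{K_{t+1}-K_t}\le C\epsilon\norm{h_t},\qquad\norm{\xi_t}\le C(b_t+\epsilon\norm{h_t}^2),\\
\alpha\norm{v_{t+1}-v_t}\le\norm{h_{t+1}-h_t}+\norm{(J_{t+1}-J_t)^Tv_{t+1}}\le C(a_t+b_t+\epsilon\norm{h_t}^2).
\end{gather*}
Also $\sum_{t=T}^N\epsilon^2\norm{h_t}^4\le2(\epsilon S)^2P_T\le2P_T$. By \eqref{eq:pot}, the sequence $(x_t,v_t)_{t=0}^{N+1}$ is thus $B$-regular in $\M$, for a constant $B$ that depends on neither $S$ nor $N$. Theorem \ref{thm:length} gives
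$$\norm{h_t}\le\beta\,C(\M,B)(1+t)^{-1-\delta}\qquad(t\le N+1).$$
The choice $S=\bar h+\beta\,C(\M,B)\sum_{t\ge0}(1+t)^{-1-\delta}$ now completes the induction \eqref{eq:ind}.

The steps $\norm{y_{t+1}-y_t}=O(t^{-1-\delta})$ are summable. So $y_t$ converges at rate $O(t^{-\delta})$ to a point $w_\infty$ with $F(X(w_\infty))=0$. For OMD we have $\norm{w_{t+1}-y_t}\le2\eta\norm{h_t}$, so the same bounds hold for $w_t$.
\end{proof}

The exponent has to depend on the game. For $X(w)=w$ and $\phi=x_1^{2k}-x_2^{2k}$ with $k\ge2$, the gradient decays like $t^{-1-1/(2k-2)}$.

Now let each player be a fully connected network of fixed depth with hidden layers of width $m$, a scalar linear output, NTK scaling and Gaussian initialization. Let its training inputs be fixed, pairwise nonparallel unit vectors. Let the activation be analytic and not a polynomial, with bounded first and second derivatives, such as $\tanh$ or softplus. We use two known facts as $m\to\infty$.
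\begin{enumerate}
\item[(N1)] The outputs $X(w_0)$ are bounded in probability, and $J(w_0)J(w_0)^T$ converges in probability to a deterministic matrix \cite{jacot,lee}, which is positive definite \cite{sdu}.
\item[(N2)] For each fixed $\rho$, with probability tending to one, the Hessian of each output has operator norm $O(m^{-1/2}\operatorname{polylog}m)$ throughout the ball of radius $\rho$ around $w_0$ \cite{lzb}.
\end{enumerate}

\begin{corollary}
For these networks, every tame payoff and every $\tau>0$, there is $\eta_0>0$ with the following property. For each $0<\eta\le\eta_0$ there is a finite $m_0$ such that, at every width $m\ge m_0$, the conclusion of Theorem \ref{thm:main} holds with probability at least $1-\tau$.
\end{corollary}

\begin{proof}
By (N1), choose $\alpha,\beta,R$ so that, for large $m$, we have $\norm{X(w_0)}\le R$ and $4\alpha^2I\preceq J(w_0)J(w_0)^T\preceq\beta^2I/4$ with probability at least $1-\tau/2$. Take $\eta_0,\rho,\epsilon$ from Theorem \ref{thm:main}. By (N2), the networks are $(\rho,\epsilon)$-wide with probability at least $1-\tau$ once $m$ is large.
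\end{proof}

\subsection{Convergence of CO and SGA, and ReLU Networks}

For quadratic payoffs, including singular bilinear ones, a simpler argument works and $J$ need not be continuous. Write $J_0=J(w_0)$ and $Q=J_0J_0^T$. We assume that $\norm{X(w_0)}\le R$, that $\alpha^2I\preceq Q\preceq\beta^2I$, and that within distance $\rho$ of $w_0$,
\begin{equation}\label{eq:relu}
\norm{J(w)-J_0}\le\epsilon,\qquad\norm{X(w)-X(w')-J_0(w-w')}\le\epsilon\norm{w-w'}.
\end{equation}
For ReLU networks of fixed depth on a fixed sample, the first bound is the estimate used in \cite{du}. It holds with high probability with $\epsilon=O(\rho^{1/3}m^{-1/6}\log^{1/2}m)$ \cite[Lemma B.1]{liao}. The second follows by integration.

CO also uses second derivatives of the outputs, and for CO we assume that these have operator norm at most $\epsilon$. At large width this holds for the smooth networks above. It also holds for two-layer ReLU networks, where the Hessians computed by backpropagation are block diagonal with blocks of size $O(m^{-1/2})$. For IU with a discontinuous $J$, the theorem refers to any solution of the implicit equations inside the ball.

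\begin{theorem}\label{thm:quad}
Let $\phi$ be a convex-concave polynomial of degree at most two with a saddle point. Fix $\alpha,\beta,R$, then a sufficiently small $\gamma>0$, and then a sufficiently small $\eta\in(0,\gamma]$. If $\rho$ is large enough and $\epsilon$ is small enough, then IU, PM, OMD and CO converge geometrically to a global Nash equilibrium. So does SGA if $\phi$ is strongly concave in its second argument, as it is for the squared loss of \cite{liao}.
\end{theorem}

\begin{proof}
Write $F(x)=A(x-x^*)$ and $v_t=F(X(w_t))$, which lies in $W=\operatorname{range}A$. As long as the weights stay in the ball and $v_t$ stays bounded, \eqref{eq:relu} gives $v_{t+1}=Mv_t+O(\epsilon\norm{v_t})$. For IU, PM, CO and SGA, the matrix $M$ is respectively
$$(I+\eta AQ)^{-1},\qquad I-\eta AQ+\eta\gamma(AQ)^2,\qquad I-\eta(AQ+\gamma AQA^TQ),\qquad I-\eta AQ.$$
For OMD the same holds for the pair $(v_t,v_{t-1})$, with linear part $v_{t+1}=v_t-2\eta AQv_t+\eta AQv_{t-1}$. We check that each linear part has spectral radius below one on $W$, or on $W\times W$ for OMD.

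Since $A+A^T\succeq0$, we have $\ker A=\ker A^T=W^\perp$. If $0\ne v\in W$, then $Qv\notin W^\perp$, so $AQv\ne0$ and $A^TQv\ne0$. Also, $AQ$ is monotone for the inner product $\ip{\cdot}{Q\,\cdot}$. So its eigenvalues $\lambda$ on $W$ are nonzero and have $\operatorname{Re}\lambda\ge0$. This settles IU. The matrix $AQ+\gamma AQA^TQ$ is strongly monotone on $W$ for the same inner product, which settles CO for small $\eta$.

For PM, put $\mu=\gamma\lambda$. If $|\mu|<1$, then
$$|1-\mu+\mu^2|^2=1-2|1-\mu|^2\operatorname{Re}\mu-|\mu|^2(1-|\mu|^2)<1.$$
The corresponding eigenvalue of $M$ is $(1-\eta/\gamma)+(\eta/\gamma)(1-\mu+\mu^2)$, so it is inside the unit circle.

For OMD, suppose that $z^2=(1-2\eta\lambda)z+\eta\lambda$ and $|z|\ge1$. Then $z\neq1$, and $d=1-1/z$ satisfies $\operatorname{Re}(1/d)>0$, $|d|\le2$ and $1/(\eta\lambda)=d-1/d$. If $\eta|\lambda|<1/3$, this forces $|d|<1$. Then $\operatorname{Re}(d-1/d)=(|d|^2-1)\operatorname{Re}(1/d)<0$, which contradicts $\operatorname{Re}\lambda\ge0$.

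For SGA, write $A=\left(\begin{smallmatrix}A_1&A_{12}\\-A_{12}^T&A_2\end{smallmatrix}\right)$ with $A_1\succeq0$ and $A_2\succ0$. Suppose that $AQv=\lambda v$ with $\lambda\ne0$ purely imaginary, and let $z=Qv$. Then $\operatorname{Re}(z^*Az)=0$, so $A_1z_1=0$ and $z_2=0$. This gives $\lambda v_1=0$, and $v_2=0$ because $Q$ is block diagonal. So $v=0$. All eigenvalues on $W$ therefore have $\operatorname{Re}\lambda>0$, which is enough for small $\eta$.

The allowed matrices $Q$ form a compact set, so these bounds are uniform in $Q$. Each linear part is thus a uniform strict contraction in a norm uniformly equivalent to the Euclidean one. For small $\epsilon$, induction gives $\norm{v_t}\le C(1-c)^t$ and $\norm{w_{t+1}-w_t}\le C(1-c)^t$, with $C,c$ independent of $\rho$. Taking $\rho$ large keeps the iterates and the predictive points in the ball.
\end{proof}

\section{A Note on the Error Floor and Early Stopping}

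Du \cite{du} suggested that the iterates may wander forever in a small neighborhood of the equilibrium, and that this could motivate early stopping. Theorems \ref{thm:main} and \ref{thm:quad} show that this does not happen under their hypotheses. However, near-linearity of the networks is not enough by itself to rule it out.

\begin{theorem}\label{thm:counter}
There is a $C^\infty$ convex-concave payoff on $\R^2\times\R^2$, with a Lipschitz gradient and a saddle point, that has the following property. For every $\epsilon>0$ there is a smooth map $X=(X_1,X_2)$ whose Jacobian is $\epsilon$-Lipschitz and within $\epsilon$ of $I$ everywhere, and a nonempty open set of initial points with $\norm{X(w_0)}\le2$, from which IU, PM with $\gamma=\eta$, and OMD satisfy $\inf_t\norm{F(X(w_t))}>0$ for every $0<\eta\le1$.
\end{theorem}

\begin{proof}
We first build a stable cycle. Identify $\R^2$ with $\mathbb C$, and fix $\chi\in C_c^\infty(0,\infty)$ with $\chi'(1)=0$ and $\chi''(1)=-1$. For $\mu>0$, let $T_\mu(\theta)=e^{i\mu\chi(|\theta|)}\theta$, and let $G_\mu$ be the field of the game $\ip{T_\mu(\theta)}{\omega}$. Write $T_\mu(\theta)=re^{i\vartheta}$, $\omega=(a+ib)e^{i\vartheta}$ and $s=\mu r\chi'(r)$. In polar frames the derivative of $T_\mu$ is $\left(\begin{smallmatrix}1&0\\s&1\end{smallmatrix}\right)$, so the flow $\dot w=-G_\mu(w)$ reads
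$$\dot r=-a-sb,\qquad r\dot\vartheta=-sa-(1+s^2)b,\qquad\dot a=r+b\dot\vartheta,\qquad\dot b=-a\dot\vartheta.$$
The system for $(r,a,b)$ has the equilibrium $(1,0,-1)$, where $\dot\vartheta=1$. Its linearization and characteristic polynomial are
$$\begin{pmatrix}-\mu&-1&0\\2&0&2\\0&-1&0\end{pmatrix},\qquad\lambda^3+\mu\lambda^2+4\lambda+2\mu.$$
By the Routh--Hurwitz criterion, all roots have negative real part.

Let $V$ be a quadratic Lyapunov function in $(r,a,b)$, and let $N_\mu$ be a small sublevel set of $V$, viewed in $\R^4$. On $N_\mu$ we have $\norm w\le2$, $\norm{G_\mu}\ge1/2$ and $\ip{\nabla V}{G_\mu}\ge cV$. A step
\begin{equation}\label{eq:euler}
y\mapsto y-h(G_\mu(y)+\zeta),\qquad0<h\le\kappa,\quad\norm\zeta\le\kappa,
\end{equation}
takes $V$ to at most $(1-ch)V+Ch\kappa$. So $N_\mu$ is invariant under all such steps for some $\kappa=\kappa(\mu)\in(0,1/4)$.

Next we build the payoff. Let $f$ be a smooth cutoff that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Let $g$ be a smooth convex radial function that vanishes for $|x|\le1/2$, has positive definite Hessian for $1\le|x|\le2$, and is affine in $|x|$ for $|x|\ge3$. Put
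$$\phi_*(x_1,x_2)=(1-f(x_1)f(x_2))\ip{x_1}{x_2}+M(g(x_1)-g(x_2)).$$
The Hessian of the first term in $x_i$ is bounded and supported in $1\le|x_i|\le2$. So $\phi_*$ is convex-concave for large $M$. It vanishes on the ball of radius $1/2$, its gradient differs from that of $\ip{x_1}{x_2}$ by a bounded amount, and its derivatives of each order at least two are bounded.

Start with $r_1=1$. Given $r_k$, choose $\mu_k$ so small that $X^{(k)}(\theta,\omega)=(r_kT_{\mu_k}(\theta/r_k),\omega)$ satisfies the Jacobian bounds with $\epsilon=1/k$. Let $\kappa_k=\kappa(\mu_k)$. Choose $d_k$ to be a sufficiently small multiple of $\kappa_kr_k$, and set $r_{k+1}=d_k/10$. Now define
$$\phi(x)=\sum_kc_kd_k^2\,\phi_*(x/d_k).$$
Here $c_k>0$ decreases so quickly that the series converges locally with all derivatives, and that $c_k$ and $\sum_{j>k}c_j/c_k$ are at most sufficiently small multiples of $\kappa_k$. Then $\phi$ is smooth and convex-concave, its gradient is Lipschitz, and $0$ is a saddle point.

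The map $X^{(k)}$ preserves norms. On the ball of radius $3r_k$, the terms with $j<k$ vanish. Term $k$ has gradient $c_k(\nabla\ip{x_1}{x_2}+O(d_k))$, and the later terms have total gradient $O(r_k\sum_{j>k}c_j)$. In the variable $w/r_k$, the field of the game is therefore $c_k(G_{\mu_k}+\zeta)$ with $\norm\zeta\le\kappa_k/2$, and it is $O(c_k)$-Lipschitz. By induction $q_t=O(c_k)$ in \eqref{eq:unified}, so looking ahead changes the field by $O(c_k^2)$. Every step thus has the form \eqref{eq:euler} with $h=\eta c_k$. If $w_0\in r_kN_{\mu_k}$, then $y_t$ stays in this set, and $\norm{G(w_t)}\ge c_kr_k/4$ for all $t$. Since $J$ is bounded, the theorem follows by taking $k\ge1/\epsilon$.
\end{proof}

\section{Future Work}

The exponent and the width threshold in Theorem \ref{thm:main} come from (T2) and (T3), so they are not explicit. It would be useful to bound them for common losses in terms of the sample size. I also do not know whether Theorem \ref{thm:main} extends to ReLU networks or to CO beyond quadratic payoffs. The maps in Theorem \ref{thm:counter} are built by hand, and it is open whether randomly initialized networks can cycle in the same way.

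Finally, our games are convex-concave in finitely many outputs, and we use exact gradients. Population objectives, minibatch noise, and GANs in which a nonlinear discriminator is applied to the output of the generator are not covered here.

\end{document}
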